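# Next-Token Prediction and Worst-Case Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who holds a next-token predictor can treat it as the truth and plan against it. We ask which training distributions make this safe when an adversary chooses the tokens. We show that a single distribution works for a broad class of problems at once: the universal prior on sequences of length $T$. Consider any online problem with bounded utilities in which the decision maker can change state at bounded cost, such as trading with fees, inventory control or a metrical task system. On every sequence, the softmax planner for the universal prior is within $\tilde O(T^{3/4})$ of every computable policy. It therefore attains the best randomized competitive ratio up to this additive term, without being given any benchmark. The exponent $3/4$ is tight for the class of priors that are universal up to polynomial factors. When decisions do not carry over between rounds, the regret improves to the near-optimal $\tilde O(\sqrt T)$.

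These results do not follow from the likelihood guarantees of the prior. We derive them from a finite concentration inequality for training sets that only grow. The inequality also yields a data augmentation rule. If sequences on which the planner fails are duplicated in any order, even while new data arrive, then all failures disappear after a negligible total weight has been added.

## 1 Introduction

A model trained for next-token prediction describes a distribution over entire futures, so it can be used for planning. A trader can ask it for price paths and choose a position. A retailer can ask it for demand paths and choose a stock level. If the model is correct, these plans are optimal on average. Online learning and competitive analysis ask for more: a guarantee on every sequence, including sequences chosen to defeat the model.

Mohri, Sanford, Schneider, Vodrahalli and Wu (2026) studied whether the two goals are compatible in repeated games, where each decision affects only the current round. They showed that any model can be made low-regret by monitoring its regret and switching to a Polya urn when the regret becomes large. This repair is imposed on the model from outside. They also asked when training on a data set yields low regret by itself, and whether a data set can be augmented automatically so that it does.

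There are reasons to doubt that any general-purpose distribution has this property. Minimax duality supplies a least favorable distribution for each problem and benchmark, but that distribution changes when either one does. Regret is also fragile: it can be made linear by a perturbation that barely changes the likelihood of any sequence. Finally, the trader and the retailer carry a state, so their decisions depend on predictions about the distant future. Can one training distribution serve all of these decision makers in the worst case? And can a model be repaired simply by showing it its failures?

### 1.1 Our Results

We answer both questions positively for models that learn their training distribution exactly. Our decision maker solves the dynamic program given by the model, with a softmax in place of each maximum. In a repeated game, this is the quantal best response used by Mohri et al.

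- We start with an obstacle. Every distribution is within a factor $1\pm O(T^{-1/2})$, on every sequence, of a distribution with linear regret **(Lemma 2.1)**.

- We then prove an inequality for growing training sets. Whatever the order of arrival, very little weight is ever added to sequences on which the current planner has high regret **(Theorem 3.1)**. Hence duplicating failures, in any order, robustifies any distribution at negligible cost **(Theorem 3.2)**.

- Our main result is that the universal prior needs no repair. Its planner has regret $\tilde O(T^{3/4})$ against every computable policy on every sequence, and $\tilde O(\sqrt T)$ in problems without state **(Theorem 4.2)**. Up to the same error, it meets every computable benchmark that any online algorithm can meet **(Corollary 4.3)**.

- Last, we show that the exponent $3/4$ in the main result cannot be improved **(Theorem 4.4)**.

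### 1.2 Related Work

**Universal Prediction.** The universal prior is due to Solomonoff (1964); see Li and Vitányi (2019). Predicting by summing its discrete version over continuations goes back to Cover (1974). Grau-Moya et al. (2024) train neural predictors on the outputs of random programs. The classical guarantees for general losses and for planning assume a computable stochastic environment (Hutter, 2003, 2005), as do the recent high-probability bounds for this prior of Frey et al. (2026). Lattimore et al. (2011) and Bauwens and Kuznetsov (2026) study the prediction of selected bits when the other bits are unrestricted.

Kusum (2026) obtains guarantees on every sequence for a prior with a reflective oracle, which lets hypotheses read the predictor's own forecasts. That argument is unavailable for the ordinary prior, whose forecasts are not semicomputable (see Sterkenburg, 2026). We know of no earlier adversarial regret bound for planning with a universal prior.

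**Forecasts for Unknown Decision Makers.** U-calibration (Kleinberg et al., 2023) and online omniprediction (Okoroafor et al., 2025) construct forecasts that give low regret for many losses simultaneously. Hutter and Poland (2005) compete with countably many experts by following the perturbed leader, and Park et al. (2025) train transformers on a regret objective. These methods are designed to minimize regret, and their decision makers have no state. The distribution we analyze is defined without reference to any decision problem.

**Online Problems with State.** Regret for losses with memory was studied by Merhav et al. (2002) and named policy regret by Arora et al. (2012). Metrical task systems are due to Borodin et al. (1992). Algorithms designed for a given problem achieve $O(\sqrt T)$ regret against finitely many policies (Blum and Burch, 2000). Obtaining worst-case guarantees from a problem-specific prior is classical (Yao, 1977), and Hodges and Lehmann (1952) mix such a prior into a trusted one.

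**Techniques.** The path independence we use also explains why continuous-time fictitious play has no regret (Monderer et al., 1997). We pass from conditional means to tail bounds by martingale approximation (Gordin, 1969), including its dyadic form (Peligrad et al., 2007). The lower bound borrows the lexicographic enumeration of Hutter and Muchnik (2007).

## 2 Model and Preliminaries

**Notation.** Fix a finite alphabet $\Theta$ and a horizon $T\ge2$. For $y\in\Theta^T$ we write $y^t=(y_1,\dots,y_t)$, and $x\preceq y$ means that $x$ is a prefix of $y$. Logarithms are natural and $\mathbb I[\cdot]$ is an indicator. Proofs not given in the text are in Appendix A.

### 2.1 Next-Token Prediction

A *corpus* is a weight function $\mu:\Theta^T\to(0,\infty)$. We write $|\mu|$ for its total weight and $\mu(x)=\sum_{y\succeq x}\mu(y)$. The next-token model that minimizes log loss on $\mu$ is $\mu(\theta\mid x)=\mu(x\theta)/\mu(x)$. Sampling from it repeatedly after the prompt $x$ gives a distribution over complete sequences, denoted $\mu[x]$. Rescaling $\mu$ does not change the model.

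### 2.2 Adversarial Online Planning

An *online problem* consists of a finite action set $A$ with $|A|\ge2$, an initial action $a_0$, and a utility function $U$. In round $t$ the decision maker chooses $a_t$, sees $y_t$, and receives
$$U(a_{t-1},a_t,y^t)\in[-1,1].$$
An action can encode the whole state of a system, such as a portfolio or a stock level. The substantive assumption is that any state can be reached from any other at bounded cost. The problem is *stateless* if $U$ does not depend on $a_{t-1}$.

A *policy* $\sigma$ maps past tokens and actions to a distribution on $A$. Let $W(\sigma,y)$ be its expected total utility on $y$.

Fix a temperature $0<\eta\le\min(1,1/\log|A|)$. The *planner* $\pi_\mu$ is defined by the soft Bellman equations (see Ziebart, 2010). Set $V_\mu(y,\cdot)=0$ on complete sequences, and
$$Q_\mu(x,a',a)=\sum_\theta\mu(\theta\mid x)\big[U(a',a,x\theta)+V_\mu(x\theta,a)\big],\qquad V_\mu(x,a')=\eta\log\sum_a e^{Q_\mu(x,a',a)/\eta}.$$
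After the prefix $x$ and previous action $a'$, the planner plays $a$ with probability proportional to $e^{Q_\mu(x,a',a)/\eta}$. Its regret against $\sigma$ is
$$\mathrm{Reg}_\mu(\sigma,y)=W(\sigma,y)-W(\pi_\mu,y).$$

In a stateless problem, $\pi_\mu$ is the quantal best response to the next-token forecast. Mohri et al. call a model *low-regret* if, for $\eta=T^{-1/2}$, its worst-case regret against constant actions is $o(T)$.

We express our bounds through $\ell=\log(2T/\eta)$ and the rate
$$R(k)=\begin{cases}\ell^{3/2}\sqrt{Tk}&\text{for stateless problems,}\\ (Tk)^{3/4}&\text{otherwise.}\end{cases}$$

### 2.3 Likelihood Does Not Control Regret

One might hope that a model has low regret once its likelihoods are close enough to those of a low-regret model. The next lemma rules this out.

**Lemma 2.1.** *Let $A=\Theta=\{0,1\}$, $U=\mathbb I[a_t=y_t]$ and $\eta\le1/36$. For every distribution $D$ of full support there is a distribution $D'$ such that $|D'(y)/D(y)-1|\le18\eta$ for all $y$, and $\pi_{D'}$ has regret at least $T/5$ against a constant action on some sequence.*

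Since $D'\ge D/2$, the distribution $D'$ is an equal mixture of $D$ and another distribution. So no fixed auxiliary data set robustifies every model, even if it makes up half of the training mixture.

## 3 Robustification by Adding Data

### 3.1 An Inequality for Growing Corpora

A *growing corpus* is a family of corpora $(\mu_s)_{s\in[0,1]}$ in which each weight $\mu_s(y)$ is continuous, piecewise linear and nondecreasing in $s$. The parameter $s$ measures the progress of data collection and is unrelated to the round $t$.

**Theorem 3.1.** *There is an absolute constant $C_1$ with the following property. For every online problem, every policy $\sigma$, every growing corpus with $|\mu_1|\le1$, and every $k\ge\ell$,*
$$\sum_{y}\int_0^1\mathbb I\Big[\mathrm{Reg}_{\mu_s}(\sigma,y)\ge\eta T\log|A|+C_1R(k)\Big]\,d\mu_s(y)\ \le\ e^{-k}.$$

At any one moment, Azuma's inequality shows that sequences of high regret have little weight. But each sequence can be added at a moment chosen to make the planner fail on it, and there are too many moments for a union bound.

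The proof uses the fact that the planner's vector of regularized payoffs is the gradient of a convex function of the corpus. Its total payoff on a batch of new data therefore does not depend on the order in which the batch arrives. We may replace the adversary's order by one in which all sequences arrive in proportion, and there Azuma's inequality applies. Doing this below every prefix controls conditional means, and a martingale argument then gives the tail bound.

### 3.2 Replaying Failures

Theorem 3.1 justifies the following form of adversarial data augmentation.

> **Algorithm 1: Replaying failures**
>
> **Require:** an initial corpus $\mu$, a finite set $\Sigma$ of policies, a threshold $r$.
>
> Perform the following steps any number of times, in any order.
>
> - *Data step.* Add arbitrary nonnegative weights to $\mu$.
> - *Replay step.* Choose any $y$ such that $\mathrm{Reg}_\mu(\sigma,y)\ge r$ for some $\sigma\in\Sigma$, and double $\mu(y)$.

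Repairing one sequence can create failures on many others, so it is not evident that replay ever ends.

**Theorem 3.2.** *There is an absolute constant $C_2\ge1$ with the following property. Suppose that the initial corpus and all data steps together have weight at most $1$. Let $0<\epsilon\le1$ and*
$$r\ge\eta T\log|A|+C_2\,R\big(\ell+\log(|\Sigma|/\epsilon)\big).$$
*Then, in every run of Algorithm 1:*

- *The replay steps add total weight at most $\epsilon$.*
- *There are only finitely many replay steps.*

In particular, start from a distribution $D_0$ and replay until no failure remains. The resulting distribution $D$ has regret below $r$ against $\Sigma$ on every sequence, and $D\ge D_0/(1+\epsilon)$. Thus $d_{\mathrm{TV}}(D,D_0)\le\epsilon$, and no sequence has its log loss raised by more than $\epsilon$. In a fixed repeated game with $\eta=T^{-1/2}$, external regret $\gamma T$ for constant $\gamma>0$ costs only $\epsilon=\exp(-\Omega(T/\log^3T))$.

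## 4 Planning with the Universal Prior

Fix a universal prefix machine. Let $K(\cdot)$ denote prefix complexity, and let $\mathbf m(y)$ be the probability that the machine outputs $y$ on random input. We use one standard fact (Li and Vitányi, 2019, Section 4.3). If a program of length $j$ approximates from below a function $P\ge0$ with $\sum_yP(y)\le1$, then
$$P(y)\le2^{2j+O(1)}\,\mathbf m(y)\quad\text{for all }y.\tag{1}$$
Constants in this section may depend on the machine and on $\Theta$.

**Definition 4.1.** A corpus $\rho$ is *$d$-universal* if $|\rho|\le1$, $\rho\ge2^{-d}\mathbf m$ on $\Theta^T$, and some program of length at most $d$ prints a nondecreasing sequence of rational corpora converging to $\rho$.

The restriction of $\mathbf m$ to $\Theta^T$ is $O(\log T)$-universal. So is the restriction of Solomonoff's monotone prior. The latter corresponds to training on the first $T$ tokens printed by random programs, and discarding programs that print fewer.

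### 4.1 Regret Against Every Computable Policy

We take $U$ and $\sigma$ to be finite tables of rationals. For a fixed computable problem and policy, $K(U,\sigma)=O(\log T)$. We also assume that $\eta^{-2}$ is an integer, so that $\eta$ can be described in $O(\ell)$ bits.

**Theorem 4.2.** *There is a constant $C$ such that, for every $d$-universal corpus $\rho$, every online problem $U$, every policy $\sigma$ and every sequence $y\in\Theta^T$,*
$$\mathrm{Reg}_\rho(\sigma,y)\le\eta T\log|A|+C\,R\big(K(U,\sigma)+d+\ell\big).$$
*In particular, let $\rho=\mathbf m$ and $\eta=T^{-1/2}$, and fix a computable problem and policy. Then:*

- *The worst-case regret is $O\big((T\log T)^{3/4}\big)$.*
- *If the problem is stateless, it is $O(\sqrt T\log^2T)$. The universal prior is thus a low-regret distribution in the sense of Mohri et al.*

The idea is to run Algorithm 1 with the enumeration of $\rho$ as its data stream. The replayed weight is tiny and can itself be enumerated. By universality, $\rho$ already exceeds a large multiple of that weight on every sequence. The repair therefore has almost no effect on the planner, which must have had low regret to begin with.

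The next consequence says that one prior can stand in for the least favorable distributions of all these problems.

**Corollary 4.3.** *Let $B:\Theta^T\to\mathbb Q$, and suppose that some randomized policy $\sigma$ has $W(\sigma,y)\ge B(y)$ for all $y$. Then, for every $d$-universal $\rho$ and every $y$,*
$$W(\pi_\rho,y)\ge B(y)-\eta T\log|A|-O\big(R(K(U,B)+d+\ell)\big).$$

*Proof.* By continuity, some policy with rational probabilities earns at least $B(y)-1$ on every $y$. The first such policy $\sigma'$ can be found from $(U,B)$ by exhaustive search, so $K(U,\sigma')\le K(U,B)+O(1)$. Apply Theorem 4.2 to $\sigma'$. ∎

**Example (Competitive Analysis).** Fix a metrical task system with finitely many states and tasks and rational costs. After scaling, it is an online problem in which $a_t$ serves the task $y_{t-1}$. Suppose some randomized algorithm is $c$-competitive against oblivious adversaries. Round $c$ up to a multiple of $1/T$ and apply the corollary. With $\eta=T^{-1/2}$, the planner for $\mathbf m$ has expected cost at most
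$$c\cdot\mathrm{OPT}(y)+O\big((T\log T)^{3/4}\big)$$
on every task sequence. Neither $c$ nor $\mathrm{OPT}$ appears in the planner's definition.

### 4.2 Tightness of the Exponent

For stateless problems, $\Omega(\sqrt T)$ regret is unavoidable for any algorithm, as a uniformly random binary sequence shows. With state, the larger exponent in Theorem 4.2 is also necessary.

**Theorem 4.4.** *Let $|\Theta|=8$. For every large $T$ there are an $O(\log T)$-universal corpus $\rho$, a problem $U$ with $|A|=O(\sqrt T)$, a policy $\sigma$ with $K(U,\sigma)=O(\log T)$, and a sequence $y$, such that for all $\eta\le T^{-7}$,*
$$\mathrm{Reg}_\rho(\sigma,y)=\Omega(T^{3/4}).$$

In the construction, a faint belief about the distant future makes the planner adjust a position, and each adjustment requires a small bet. The bets are biased in one direction for about $\sqrt T$ consecutive rounds. About $\sqrt T$ such episodes with independent signs produce a loss of order $T^{3/4}$.

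**Scope.** Our results concern exact conditional distributions. The universal prior is incomputable, and we claim no polynomial bound on the number of replay steps. Theorem 4.2 conditions a prior on complete sequences, and does not cover the predictor that renormalizes the monotone prior after each token. Theorem 4.4 uses a particular prior and a problem that grows with $T$. The exact rate for a fixed problem with state remains open.

## References

- R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
- B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.
- A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.
- A. Borodin, N. Linial and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 1992.
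- T. Cover. Universal gambling schemes and the complexity measures of Kolmogorov and Chaitin. Technical report, Stanford University, 1974.
- M. Frey, J. Manton and J. Zhu. Online prediction of stochastic sequences with high probability regret bounds. arXiv:2602.16236, 2026.
- M. Gordin. The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR*, 1969.
- J. Grau-Moya et al. Learning universal predictors. *ICML*, 2024.
- J. Hodges and E. Lehmann. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 1952.
- M. Hutter. Optimality of universal Bayesian sequence prediction for general loss and alphabet. *JMLR*, 2003.
- M. Hutter. *Universal Artificial Intelligence*. Springer, 2005.
- M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 2007.
- M. Hutter and J. Poland. Adaptive online prediction by following the perturbed leader. *JMLR*, 2005.
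- R. Kleinberg, R. Paes Leme, J. Schneider and Y. Teng. U-calibration: forecasting for an unknown agent. *COLT*, 2023.
- D. Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454, 2026.
- T. Lattimore, M. Hutter and V. Gavane. Universal prediction of selected bits. *ALT*, 2011.
- M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*, 4th edition. Springer, 2019.
- N. Merhav, E. Ordentlich, G. Seroussi and M. Weinberger. On sequential strategies for loss functions with memory. *IEEE Transactions on Information Theory*, 2002.
- M. Mohri, C. Sanford, J. Schneider, K. Vodrahalli and Y. Wu. Next-token prediction and regret minimization. arXiv:2603.28499, 2026.
- D. Monderer, D. Samet and A. Sela. Belief affirming in learning processes. *Journal of Economic Theory*, 1997.
- P. Okoroafor, R. Kleinberg and M. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.
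- C. Park, X. Liu, A. Ozdaglar and K. Zhang. Do LLM agents have regret? A case study in online learning and games. *ICLR*, 2025.
- M. Peligrad, S. Utev and W. B. Wu. A maximal $L_p$-inequality for stationary sequences and its applications. *Proceedings of the AMS*, 2007.
- R. Solomonoff. A formal theory of inductive inference. *Information and Control*, 1964.
- T. Sterkenburg. Solomonoff induction. arXiv:2603.20274, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.
- B. Ziebart. *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*. PhD thesis, Carnegie Mellon University, 2010.

## A Omitted Proofs

### A.1 Proof of Lemma 2.1

Build $y^*$ by always choosing a least likely token, so that $p_t=D(y^*_t\mid y_1^*,\dots,y^*_{t-1})\le1/2$. Put
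$$f_t=1-3\eta\,(t\bmod4),\qquad g_t=f_{t-1}+\frac{p_t}{1-p_t}(f_{t-1}-f_t).$$
Let $D'(y^*)=f_TD(y^*)$, and let $D'(y)=g_tD(y)$ if $y$ first differs from $y^*$ in round $t$. All these multipliers are within $18\eta$ of $1$.

We have $p_tf_t+(1-p_t)g_t=f_{t-1}$. By backward induction, the weight of the length-$t$ prefix of $y^*$ is multiplied by $f_t$. Since $f_0=1$, $D'$ is a distribution.

If $4\nmid t$, then $D'$ gives the token $y_t^*$ conditional probability $p_tf_t/f_{t-1}\le(1-3\eta)/2$. The planner guesses it with probability at most $1/(1+e^3)<1/20$. So the planner earns at most $T/4+T/20$ on $y^*$, while the better constant action earns at least $T/2$. ∎

### A.2 Two Lemmas on Planners

Define the *reward* of a policy in a round as its utility plus $\eta$ times the entropy of its mixed action. Rewards lie in $[-1,2]$. The Gibbs variational principle gives
$$V_\lambda(x,a')=\max_{p\in\Delta(A)}\big\{\langle p,Q_\lambda(x,a',\cdot)\rangle+\eta\,\mathrm{Ent}(p)\big\},\tag{2}$$
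and $\pi_\lambda$ attains the maximum. By backward induction, $\pi_\lambda$ maximizes the expected remaining reward under $\lambda[x]$ from every previous action. In a stateless problem it maximizes the expected reward of each round separately.

Set $\delta=\eta/(200T^3)$. Call two corpora $\lambda,\lambda'$ *close at $x$* if $\|\lambda[x]-\lambda'[x]\|_1\le4\delta$. This holds whenever $\lambda[x]\ge e^{-2\delta}\lambda'[x]$ pointwise.

**Lemma A.1.** *Fix $y$ and $t$. Two decision makers start round $t+1$ with the same distribution of the previous action. In each round $j>t$, they follow $\pi_{\lambda_j}$ and $\pi_{\lambda_j'}$ respectively, where $\lambda_j$ and $\lambda'_j$ are close at $y^{j-1}$. Then in each round their expected utilities differ by at most $1/T$, and so do their expected rewards.*

*Proof.* The value $Q_\lambda(x,a',a)$ is a maximum, over continuation policies, of $\lambda[x]$-expectations of quantities bounded by $2T$. For close corpora, the values $Q$ and $V$ therefore differ by at most $\zeta=8T\delta$. Action probabilities differ by a factor of at most $e^{2\zeta/\eta}$, so the mixed actions differ by at most $4\zeta/\eta$ in $\ell_1$ norm.

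The entropy term equals $V-\langle\pi,Q\rangle$, so it differs by at most $2\zeta+8T\zeta/\eta\le9T\zeta/\eta$. The laws of the two action sequences differ by at most $4T\zeta/\eta$ in $\ell_1$ norm. Each of the differences in the statement is thus at most $17T\zeta/\eta\le1/T$. ∎

**Lemma A.2.** *Fix a prefix $x$ of length $t$ and a corpus $\lambda$. Let $J=(t,T]$ or, for a stateless problem, let $J$ be any nonempty interval of rounds after $t$. Let $X(y)$ be the expected reward during $J$ of an arbitrary policy, minus that of $\pi_\lambda$. The two may start round $t+1$ from different distributions of past actions. If $P$ is a distribution with $P\le\kappa\,\lambda[x]$, where $\kappa\ge e$, then for all $u\ge0$,*
$$\mathbb E_PX\le12\sqrt{|J|\log\kappa},\qquad P\Big(X\ge12\sqrt{|J|(\log\kappa+u)}\Big)\le e^{-u}.$$

*Proof.* Draw $y\sim\lambda[x]$ and run both policies with independent randomness. For each policy, consider the reward collected in $J$ up to round $j$, plus $V_\lambda(y^j,a_j)$. By (2), during $J$ this is a supermartingale for the first policy and a martingale for $\pi_\lambda$. Their difference is therefore a supermartingale.

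The previous action enters $Q_\lambda$ only through $U$, so $|V_\lambda(x',a)-V_\lambda(x',a')|\le2$ for all $x',a,a'$. Hence the difference starts at a value of at most $2$ and has increments bounded by $7$. At the end of $J$ the value terms vanish, or cancel in the stateless case.

Hoeffding's lemma, followed by Jensen's inequality over the policies' randomness, gives
$$\mathbb E_Pe^{\alpha X}\le\kappa\,\mathbb E_{\lambda[x]}e^{\alpha X}\le\kappa\exp(2\alpha+25\alpha^2|J|)\qquad(\alpha\ge0).$$
Jensen's and Markov's inequalities, optimized over $\alpha$, give the two claims. ∎

### A.3 Proof of Theorem 3.1

We bound the weight in the theorem by $9e^{-k}$. Applying this bound with $4k$ in place of $k$ proves the theorem with a larger constant. Regret never exceeds $2T$, so we may assume $k\le T$. All implicit constants in this proof are absolute.

**Step 1: Regularizing the corpus.** We modify the corpus so that growth at a prefix forces a little growth at all of its extensions. Put
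$$\gamma=e^{-k}/T,\qquad\tilde\mu_s=\mu_s+\delta\gamma\mu_1,\qquad L=\log\frac2{\delta\gamma},\qquad\varepsilon=\frac\delta{2TL}.$$
Then $L=O(k)$ and $\tilde\mu_1\le e^L\tilde\mu_0$. Define
$$\nu_s(y)=\tilde\mu_s(y)\varphi_s(y),\qquad\varphi_s(y)=\exp\Big(\varepsilon(s-1)+\varepsilon\sum_{t=0}^{T-1}\log\frac{\tilde\mu_s(y^t)}{\tilde\mu_1(y^t)}\Big).$$
The factor $\varphi_s(y)$ is nondecreasing in $s$ and lies in $[e^{-\delta},1]$. Hence $d\nu_s\ge\frac12d\mu_s$, $|\nu_1|\le2$ and $\nu_1\le e^{L+1}\nu_0$.

Let $\mathbb P$ be the probability measure on pairs $(s,y)$ proportional to $d\nu_s(y)$. The $d\mu_s(y)$-weight of any event is at most four times its probability.

Call $(s,y)$ *early* if $\mu_s(y^t)<\gamma\mu_1(y^t)$ for some $t<T$. While $\mu_s(x)<\gamma\mu_1(x)$, at most $\gamma\mu_1(x)$ weight is added below $x$. So early pairs have total $d\mu_s(y)$-weight at most $T\gamma=e^{-k}$.

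If $(s,y)$ is not early, then $\nu_s(y^t)\le(1+\delta)\mu_s(y^t)$ for all $t<T$. Also $\nu_s\ge e^{-\delta}\mu_s$ everywhere. Thus $\nu_s$ and $\mu_s$ are close at every proper prefix of $y$.

**Step 2: Revealing $s$ gradually.** For each prefix $x$ of length less than $T$, we define a partition $\Pi_x$ of $[0,1]$ into intervals, called *cells*. Begin with the partition of the parent of $x$, or with $\{[0,1]\}$ if $x$ is empty. If $\log\tilde\mu_s(x)$ grows by $g>\delta$ across a cell, cut that cell into $\lceil g/\delta\rceil$ pieces of equal growth. Each new piece has growth in $(\delta/2,\delta]$. Complete sequences inherit their parent's partition.

Let $w=\varepsilon\delta/4$ and $N=1+TL/\delta$. Since $L=O(T)$, we have $\log(N/w)=O(\ell)$. The partitions have three properties.

1. If $|x|<T$ and $s\in[s^-,s^+]\in\Pi_x$, then $\nu_s$ and $\nu_{s^+}$ are close at $x$. Indeed, $\nu_{s^+}\ge\nu_s$ and $\nu_{s^+}(x)\le e^{2\delta}\nu_s(x)$.

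2. If $[s^-,s^+]\in\Pi_x$, then $\nu_{s^+}(y)-\nu_{s^-}(y)\ge w\,\nu_{s^+}(y)$ for all $y\succeq x$. Indeed, the cell is either $[0,1]$ or was created by a cut at a prefix of $x$. In both cases $\varphi_s(y)$ grows across it by a factor of at least $e^{\varepsilon\delta/2}$.

3. $|\Pi_x|\le N$, because each prefix adds at most $L/\delta$ cuts.

Let $[s_t^-,s_t^+]$ be the cell of $\Pi_{y^t}$ containing $s$, which is almost surely unique. Let $\mathcal F_t$ be generated by $y^t$ and this cell. The partitions refine along $y$, so $(\mathcal F_t)$ is a filtration.

Given $\mathcal F_t$, the law $P_t$ of $y$ is proportional to $\nu_{s_t^+}-\nu_{s_t^-}$ on the extensions of $y^t$. Property 2 and Step 1 give
$$P_t\le\frac1w\,\nu_{s_t^+}[y^t],\qquad P_t\le\frac{e^{L+1}}w\,\nu_1[y^t].\tag{3}$$

The *rounded planner* follows the planner of $\nu_{s^+_{j-1}}$ in round $j$. Let $g_j$ be its expected reward in that round, given $(s,y)$. This is $\mathcal F_j$-measurable. Two applications of Lemma A.1 show that, unless $(s,y)$ is early,
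$$W(\pi_{\mu_s},y)\ge\sum_{j=1}^Tg_j-\eta T\log|A|-2.\tag{4}$$

**Step 3: Conditional means.** The next lemma removes the dependence on the order of arrival.

**Lemma A.3.** *Let $J=(t,t']$, where $t'=T$ or the problem is stateless. Condition on $\mathcal F_t$, and let $\lambda$ be a corpus with $P_t\le\kappa\,\lambda[y^t]$, where $\kappa\ge e$. Let $d_j$ be the expected reward in round $j$ of $\pi_\lambda$, started in round $t+1$ from any fixed distribution of the previous action. Then*
$$\Big|\,\mathbb E\Big[\sum_{j\in J}(g_j-d_j)\Bigm|\mathcal F_t\Big]\Big|=O\big(\sqrt{|J|(\ell+\log\kappa)}\big).$$

*Proof.* Write $x=y^t$, $s^\pm=s_t^\pm$ and $\Delta=\nu_{s^+}-\nu_{s^-}$. Inner products below are sums over the extensions of $x$.

The law of the rounded planner's action $a_t$ is determined by $\mathcal F_t$. For a corpus $\chi$, let $G_\chi(y)$ be the expected reward during $J$ of $\pi_\chi$ started from this law. Property 1 and Lemma A.1 give
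$$\Big|\sum_{j\in J}g_j-G_{\nu_s}(y)\Big|\le1.$$

Put $\Phi(\chi)=\langle\chi,G_\chi\rangle$. Optimality of $\pi_\chi$ gives $\Phi(\chi)=\max_{\chi'}\langle\chi,G_{\chi'}\rangle$. Consequently
$$\langle h,G_\chi\rangle\le\Phi(\chi+h)-\Phi(\chi)\le\langle h,G_{\chi+h}\rangle.$$
Since $G_\chi$ is continuous in $\chi$, it follows that $\nabla\Phi(\chi)=G_\chi$. Integrate this gradient along the path $\nu_s$, and also along the segment $\chi_\tau=\nu_{s^-}+\tau\Delta$. The two paths have the same endpoints, so
$$\mathbb E\big[G_{\nu_s}(y)\mid\mathcal F_t\big]=\frac{\Phi(\nu_{s^+})-\Phi(\nu_{s^-})}{\Delta(x)}=\int_0^1\mathbb E_{P_t}G_{\chi_\tau}\,d\tau.\tag{5}$$

We have $\Delta\le\chi_\tau/\tau$, and property 2 gives $\Delta(x)\ge w\chi_\tau(x)$. Hence $P_t\le\chi_\tau[x]/(\tau w)$. Apply Lemma A.2 once with the corpus $\chi_\tau$ and once with $\lambda$:
$$-12\sqrt{|J|\log\tfrac1{\tau w}}\ \le\ \mathbb E_{P_t}\Big[G_{\chi_\tau}-\sum_{j\in J}d_j\Big]\ \le\ 12\sqrt{|J|\log\kappa}.$$
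Now integrate over $\tau$, using (5), Jensen's inequality and $\int_0^1\log\frac1{\tau w}\,d\tau=1+\log\frac1w=O(\ell)$. ∎

**Step 4: General problems.** Let $d_j$ be the expected rewards of $\pi_{\nu_1}$ run from the first round, and set
$$Z_t=\mathbb E\Big[\sum_{j>t}(d_j-g_j)\Bigm|\mathcal F_t\Big].$$
By (3) and Lemma A.3, there is an integer $M=O(\sqrt{Tk})$ such that $|Z_t|\le M$ for all $t$. We claim that, with probability at least $1-e^{-k}$,
$$\sum_{j=1}^T(d_j-g_j)=O\big((Tk)^{3/4}\big)\tag{6}$$
as an upper bound. Each term is at most $3$ in absolute value, so this is immediate if $M>T$.

Otherwise, observe the martingale $\sum_{j\le t}(d_j-g_j)+Z_t$ only at times $0,M,2M,\dots,T$. It starts at a value of at most $M$. It has at most $2T/M$ increments, each bounded by $5M$. By Azuma's inequality, its final value exceeds $M+10\sqrt{TMk}$ with probability at most $e^{-k}$. This proves (6).

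By (3) at $t=0$ and Lemma A.2, the total reward of $\sigma$ is at most $\sum_jd_j+O(\sqrt{Tk})$, except with probability $e^{-k}$. Its total utility is no larger than its total reward. Together with (4) and (6), this gives the required regret bound outside a set of weight at most $e^{-k}+4\cdot2e^{-k}=9e^{-k}$.

**Step 5: Stateless problems.** Here Lemma A.3 applies to every interval, so we can use all scales. Let $d_j(s')$ be the expected reward of $\pi_{\nu_{s'}}$ in round $j$, so that $g_j=d_j(s^+_{j-1})$. For $J=(t,t']$, put
$$X_J=\sum_{j\in J}\big(g_j-d_j(s_t^+)\big),\qquad m_J=\mathbb E[X_J\mid\mathcal F_t].$$
By (3) and Lemma A.3, $|m_J|=O(\sqrt{|J|\ell})$. Also $X_J=0$ when $|J|=1$.

Split $(0,T]$ recursively into nearly equal halves, down to single rounds. If $J$ splits into $J_1=(t,v]$ and $J_2=(v,t']$, then
$$X_J=X_{J_1}+X_{J_2}+Y_J,\qquad Y_J=\sum_{j\in J_2}\big(d_j(s_v^+)-d_j(s_t^+)\big).$$

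To bound the lower tail of $Y_J$, condition on $\mathcal F_v$ and apply Lemma A.2 with $\lambda=\nu_{s_v^+}$ and $\kappa=1/w$.

To bound the upper tail, define policies $\sigma_i$ for $i\le N$. After round $v$, the policy $\sigma_i$ follows $\pi_{\nu_{s'}}$, where $s'$ is the right endpoint of the $i$th cell of $\Pi_{y^v}$, or $s'=1$ if there is no such cell. These policies depend only on the tokens, and by property 3 one of them earns $\sum_{j\in J_2}d_j(s_v^+)$ during $J_2$. Condition on $\mathcal F_t$, apply Lemma A.2 on $J_2$ with $\lambda=\nu_{s_t^+}$, and take a union bound over $i$.

Together, the two bounds give an absolute constant $c$ with
$$\mathbb P\big(|Y_J|\ge c\sqrt{|J|(\ell+u)}\bigm|\mathcal F_t\big)\le2e^{-u}\qquad(u\ge0).$$
Now define
$$\xi_J=(X_J-m_J)-(X_{J_1}-m_{J_1})-(X_{J_2}-m_{J_2}).$$
This variable is $\mathcal F_{t'}$-measurable, has mean zero given $\mathcal F_t$, and differs from $Y_J$ by $O(\sqrt{|J|\ell})$. A centered variable with sub-Gaussian tails at scale $b$ has moment generating function at most $\exp(O(\alpha^2b^2))$ (Vershynin, 2018, Proposition 2.5.2). Therefore
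$$\mathbb E[e^{\alpha\xi_J}\mid\mathcal F_t]\le\exp\big(O(\alpha^2|J|\ell)\big)\qquad(\alpha\in\mathbb R).$$

The intervals at any one depth are disjoint. So the sum $S_i$ of the variables $\xi_J$ at depth $i$ satisfies $\mathbb Ee^{\alpha S_i}\le\exp(O(\alpha^2T\ell))$. There are $h=\lceil\log_2T\rceil$ depths, and $X_{(0,T]}-m_{(0,T]}=\sum_iS_i$. By convexity,
$$\mathbb Ee^{\alpha\sum_iS_i}\le\frac1h\sum_i\mathbb Ee^{\alpha hS_i}\le\exp\big(O(\alpha^2T\ell^3)\big).$$
Hence $\sum_jg_j\ge\sum_jd_j(s_0^+)-O(\ell^{3/2}\sqrt{Tk})$, except with probability $e^{-k}$.

Finally, by (3) and Lemma A.2, the total reward of $\sigma$ is at most $\sum_jd_j(s_0^+)+O(\sqrt{Tk})$, except with probability $e^{-k}$. We conclude from (4) as in Step 4. ∎

### A.4 Proof of Theorem 3.2

Suppose that the replayed weight exceeds $\epsilon$, and stop after the first step at which it does. The total weight is then at most $2(1+\epsilon)\le4$. Interpolate each step linearly and divide all weights by $4$. This gives a growing corpus with $|\mu_1|\le1$.

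During the first $\delta$ fraction of a replay step on $y$, the corpus is close at every prefix to the corpus before that step. By Lemma A.1, the regret on $y$ against some $\sigma\in\Sigma$ remains at least $r-1$. So more than $\delta\epsilon/4$ weight is added to sequences whose current regret is at least $r-1$.

Apply Theorem 3.1 to each $\sigma\in\Sigma$, with
$$k=\ell+\log\frac{4|\Sigma|}{\delta\epsilon}=O\big(\ell+\log(|\Sigma|/\epsilon)\big).$$
If $C_2$ is large enough, it bounds the same weight by $|\Sigma|e^{-k}<\delta\epsilon/4$. This contradiction proves the first claim.

Each replay step adds at least the smallest weight of the initial corpus, which proves the second claim. ∎

### A.5 Proof of Theorem 4.2

Write $n=K(U,\sigma)+d+\ell$ and $k=\lceil C_3n\rceil$, where the constant $C_3\ge1$ is chosen below. Let $r$ be the least integer allowed by Theorem 3.2 for $\Sigma=\{\sigma\}$ and $\epsilon=2^{-k}$. It suffices to show that $\mathrm{Reg}_\rho(\sigma,y)\le r+2$ for every $y$.

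We may assume $r\le2T$. Since $r\ge\sqrt{Tk\log2}$, this gives $k\le6T$. Thus $r$, $k$ and $\eta$ can be described in $O(\ell)$ bits, with a constant independent of $C_3$.

Let $\rho_1\le\rho_2\le\cdots$ be the enumeration of $\rho$. Run Algorithm 1 from $\rho_1$ in phases. In phase $i$, compute the current regret on every sequence to within $1/2$. If some estimate is at least $r+1/2$, replay the first such sequence and repeat. Otherwise add $\rho_{i+1}-\rho_i$ and begin the next phase.

Every replay is legitimate, so by Theorem 3.2 every phase ends. Let $F_i$ be the replayed weight accumulated by the end of phase $i$, and let $F=\lim_iF_i$. For all $i$ and $y$ we have $\mathrm{Reg}_{\rho_i+F_i}(\sigma,y)\le r+1$. By continuity,
$$\mathrm{Reg}_{\rho+F}(\sigma,y)\le r+1\quad\text{for all }y.\tag{7}$$

Theorem 3.2 also gives $|F|\le2^{-k}$. The procedure above approximates $2^kF$ from below and is described by a program of length $O(n)$. By (1) and universality,
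$$2^kF\le2^{O(n)}\mathbf m\le2^{O(n)}\rho,$$
with constants independent of $C_3$. Since $\log(1/\delta)=O(n)$, we can choose $C_3$ so that $F\le\delta\rho$.

Then $\rho$ and $\rho+F$ are close at every prefix. Lemma A.1 and (7) give $\mathrm{Reg}_\rho(\sigma,y)\le r+2$. ∎

### A.6 Proof of Theorem 4.4

A token is a pair $(b_t,\xi_t)\in\{0,1,2,3\}\times\{\pm1\}$. Throughout this proof, $\mathbb E$ refers to the uniform distribution $\mathrm{unif}$ on $\Theta^T$.

**The problem.** Let $B$ be the largest even integer with $B^2+1\le T/2$. Round 1 is idle. It is followed by $B$ *episodes* of $B$ rounds each, and the remaining rounds form the *final phase*. The *direction* of an episode is the sign $\xi$ revealed in the round just before it. Write $e_t$ for the direction in force in round $t$.

Let $S$ be the sum of $\xi_t$ over the final phase. Put
$$H=30B,\qquad c=\mathbb E|S|/H,\qquad w=T^{-3}.$$
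For large $T$ we have $\Omega(1)\le c\le1/15$. For $e=\pm1$, define a mean-zero bet $g_e$ and a fee $f_e$ by
$$\big(g_e(0),g_e(1),g_e(2),g_e(3)\big)=c\,(4+e,\ 1-e,\ -1-e,\ -4+e),\qquad f_e=\frac{wc(4+2e)}8.$$

The actions are positions, $A=\{-H,\dots,H\}$, with $a_0=0$. The *base position* in round $t$ is normally $z_t=a_{t-1}$. If $t$ starts an episode and $|a_{t-1}|\le H-B$, it instead *jumps* to $z_t=a_{t-1}-e_tB/2$. The utilities are as follows.

- *Staying* means $a_t=z_t$. It pays $\xi_tz_t/H$ in the final phase and $0$ before it.
- *Moving* means $a_t=z_t+e_t$ during an episode. It pays $g_{e_t}(b_t)-f_{e_t}$.
- Every other action is *illegal* and pays $-1$.

The policy $\sigma$ always stays. Both $U$ and $\sigma$ are computable from $T$.

**A family of corpora.** For $\beta\in\{0,1,2,3\}^T$, let $\nu_\beta=\omega\cdot\mathrm{unif}$, where
$$\omega(y)=1+w\,\mathbb I[b<\beta]\,\frac{1+\operatorname{sign}S}2$$
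and $b=(b_1,\dots,b_T)$ is compared with $\beta$ lexicographically. The corpus $\nu_\beta$ is nondecreasing in $\beta$. We first study the exact dynamic program for $\nu_\beta$, with maxima in place of softmaxima.

After any prefix, the remaining utility of any policy is at most a sum of martingale differences under $\mathrm{unif}$, each bounded by $1$. Since $1\le\omega\le1+w$, its conditional expectation under $\nu_\beta$ is at most $w\sqrt T$. Likewise, always staying has value at least $-w\sqrt T$. So an illegal action is always worse than staying by at least $1/2$, and optimal policies are legal.

Consider a legal policy from an episode round $t$ onward, and let $I_j$ indicate that it moves in round $j$. The sign of each future jump is uniform, and is independent of $b$, of $S$ and of whether that jump occurs. Future jumps therefore contribute nothing in expectation, and
$$\mathbb E[\omega\cdot\text{remaining utility}\mid y^{t-1}]=\frac{z_t}H\,\mathbb E[\omega S\mid y^{t-1}]+\mathbb E\Big[\sum_{j\ge t}I_j\psi_j\Bigm|y^{t-1}\Big].\tag{8}$$
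Here the sum is over episode rounds, and
$$\psi_j=\mathbb E\big[\omega\cdot\big(g_{e_j}(b_j)-f_{e_j}+e_jS/H\big)\bigm|y^{j-1}\big].$$
Let $u_i$ be the fraction of continuations of $b^{j-1}i$ that precede $\beta$. Direct computation gives
$$\psi_j=\frac{wc}8\Big[(4+2e_j)(u_0-1)+u_1-u_2-(4-2e_j)u_3\Big]-\frac{wf_{e_j}}8\sum_iu_i.$$
The subtracted term lies in $[0,w^2]$.

If $b^{j-1}\ne\beta^{j-1}$, the $u_i$ are all $0$ or all $1$, and so $\psi_j<0$. Otherwise put $v_j=\sum_{i>j}\beta_i4^{j-i}$. For $\beta_j=0,1,2,3$ respectively, the bracket equals
$$-(4+2e_j)(1-v_j),\qquad v_j,\qquad1-v_j,\qquad-(4-2e_j)v_j.$$

Now suppose that $b^{t-1}=\beta^{t-1}$, $|z_t|\le11B$ and $v_t\in[T^{-2},1-T^{-2}]$. After either legal action, moving remains available for the next $B$ episode rounds. The optimal contribution of the rounds $j>t$ to (8) therefore lies between the conditional expectations of
$$\sum_{t<j\le t+B}\max(\psi_j,0)\qquad\text{and}\qquad\sum_{j>t}\max(\psi_j,0).$$
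These differ by at most $T4^{-B}$, because $\psi_j>0$ requires continued agreement with $\beta$. So the advantage of moving over staying is $(\psi_t\pm T4^{-B})/\mathbb E[\omega\mid y^{t-1}]$. This proves the following.

> $(\ast)$ Under these three conditions, the optimal action is to move if $\beta_t\in\{1,2\}$ and to stay otherwise. Every other action is worse by $\Omega(T^{-5})$.

**Costly sequences.** For a sequence $y$, take $\beta=b$ and $I_j=\mathbb I[b_j\in\{1,2\}]$. With $j$ ranging over episode rounds, call $y$ *costly* if the following hold.

1. $v_j\in[T^{-2},1-T^{-2}]$ for all $j$.
2. All partial sums of $e_j(I_j-\frac12)$ have absolute value at most $10B$.
3. $|S|\le20\sqrt T$ and $\big|\sum_j\big(I_jg_{e_j}(b_j)+ce_j/2\big)\big|\le20\sqrt T$.
4. The directions of the $B$ episodes sum to at least $\sqrt B$.

Under $\mathrm{unif}$, condition 1 fails with probability $O(1/T)$. The sums in conditions 2 and 3 are martingales, so by Kolmogorov's inequality these conditions fail with total probability at most $3/400$. By the central limit theorem, condition 4 holds with probability above $0.15$ for large $T$. Hence at least a tenth of all sequences are costly.

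On a costly sequence, consider the trajectory that moves exactly when $I_j=1$ and otherwise stays. The jump of an episode equals the sum of $-e_j/2$ over its rounds. By condition 2, all positions and base positions are therefore at most $11B$ in absolute value, and every jump occurs. So $(\ast)$ applies throughout, and the exact dynamic program for $\nu_b$ follows this trajectory.

By conditions 3 and 4, this trajectory earns at most $-\frac c2B^{3/2}+40\sqrt T$, while $\sigma$ earns at least $-20\sqrt T$. The difference is $\Omega(T^{3/4})$.

**The universal corpus.** Regard $\mathbf m$ as a corpus on $\Theta^T$. Call $y$ *spoiled* if $\mathbf m(x)>T\cdot\mathrm{unif}(x)$ for some prefix $x\preceq y$. Summing over the shortest such prefixes shows that at most a $1/T$ fraction of sequences are spoiled.

Order sequences first by $b$ and then by $\xi$. Let $y^*$ be the first sequence that is costly and not spoiled, and let $\beta^*$ be its digit string. Being costly is decidable, and the spoiled sequences can be enumerated. So $\beta^*$ is the limit of a nondecreasing sequence computable from $T$. It follows that
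$$\rho=\tfrac14\big(\nu_{\beta^*}+T^{-9}\mathbf m\big)$$
is $O(\log T)$-universal.

At every prefix $x$ of $y^*$ we have $\|\rho[x]-\nu_{\beta^*}[x]\|_1\le2T^{-8}$. The values $Q_\rho(x,\cdot,\cdot)$ are therefore within
$$2T^{-7}+\eta T\log|A|=o(T^{-5})$$
of the exact action values for $\nu_{\beta^*}$. The gaps in $(\ast)$ survive, and they exceed $\eta$ by a factor of $\Omega(T^2)$. Thus $\pi_\rho$ follows the trajectory above on $y^*$, except with probability $T|A|e^{-\Omega(T^2)}$. Hence $\mathrm{Reg}_\rho(\sigma,y^*)=\Omega(T^{3/4})$. ∎
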